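\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathbf F}
\newcommand{\Icrit}{\mathbf I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fJ}{\mathfrak J}
\newcommand{\dwit}{\mathrm{d_{wit}}}
\newcommand{\dreg}{\mathrm{d_{reg}}}
\newcommand{\Hgen}{H_{\mathrm{gen}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On the Witness Degree of Non-Generic Critical Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

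\begin{document}
\maketitle

\begin{abstract}
The critical points of a nonconstant polynomial $q\in\Q[X_1,\ldots,X_n]$ under $p<n$ polynomial constraints are the zeros of the ideal generated by the constraints and by the maximal minors of a Jacobian matrix. For generic input of prescribed degrees, this ideal has $\delta$ zeros, and Spaenlehauer showed that a grevlex Gr\"obner basis appears in the Macaulay matrix in an explicit degree $\dreg$. We ask how far this matrix must be extended if we only assume that there are finitely many complex critical points. Under this assumption, we prove that degree $3\delta$ is always enough. This is optimal up to a constant factor when $n$ is fixed. It is also optimal up to a constant factor for quadratic programs with $p$ fixed, where the worst case is $\Theta(n^p)$ although $\dreg=2p+1$. Each critical point missing from the generic count costs at most $n$ degrees beyond $\dreg$. In contrast, the reduced grevlex basis itself still has degree at most $\dreg$. It can be recovered deterministically from the Macaulay matrix in degree $\dreg$, with a number of arithmetic operations polynomial in the size of that matrix.
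\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivations}

Fix integers $1\le p<n$, $d_0\ge1$ and $d_1,\ldots,d_p\ge2$, and set $D=\max_{0\le i\le p}d_i$. A \emph{system} $(q,\F)$ consists of polynomials $q,f_1,\ldots,f_p\in\Q[X]=\Q[X_1,\ldots,X_n]$ of degrees at most $d_0,\ldots,d_p$, with $q$ nonconstant. Its \emph{critical points} are the complex zeros of the ideal $\Icrit(q,\F)$ generated by $f_1,\ldots,f_p$ and by the maximal minors $m_j$ of the Jacobian matrix of $(q,\F)$. They include the feasible points where the constraints have dependent gradients.

An identity $g=\sum\alpha_if_i+\sum\beta_jm_j$ is a \emph{representation of degree $d$} if all its summands have degree at most $d$. The \emph{witness degree} $\dwit$ is the least $d$ such that all elements of the reduced grevlex Gr\"obner basis of $\Icrit(q,\F)$ have representations of degree $d$. It tells which Macaulay matrix has to be echelonized to produce this basis.

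Two numbers describe generic systems:
\begin{align*}
\delta&=d_1\cdots d_p\sum_{i_0+\dots+i_p=n-p}(d_0-1)^{i_0}\cdots(d_p-1)^{i_p},\\
\dreg&=(n-p-1)(D-1)-n-p+d_0+2(d_1+\dots+d_p).
\end{align*}
Nie and Ranestad \cite{NR} proved that a generic system has $\delta$ critical points. Spaenlehauer \cite{Spa} computed its Hilbert series, deduced that $\dwit\le\dreg$, and based a complexity analysis on this inequality.

That analysis needs the homogenized equations to have no solution at infinity. This fails for many ordinary problems, for instance when the leading form of a constraint is singular at a feasible point at infinity. We therefore ask: \emph{what is the largest witness degree of a system with finitely many critical points, and which of the generic estimates remain true for all such systems?}

\subsection{Main results}

Let $q^\infty$ and $f_i^\infty$ be the homogeneous components of degrees $d_0$ and $d_i$, which may be zero. Let $\kappa\le n$ be the Krull dimension of $\Q[X]/\Icrit(q^\infty,\F^\infty)$. Generic systems have $\kappa=0$. Our main result says that the worst-case witness degree is controlled by the generic \emph{number} of critical points.

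\begin{theorem}\label{thm:main}
Let $(q,\F)$ be a system with finitely many critical points, and let $\mu$ be their number, counted with multiplicities. Then
$$\dwit\le\min\{\,3\delta,\ \dreg+\kappa(\delta-\mu)\,\}.$$
If $\mu=0$, then $\dwit\le\delta$.
\end{theorem}

For $\kappa=0$ this is the bound of \cite{Spa}. The next statement shows that $\delta$ is the right scale.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item If $D\ge4$, some system with finitely many critical points has $\dwit\ge\delta/(12\cdot3^n)$.
\item If $d_0=\dots=d_p=2$ and $n\ge3p+2$, some system without critical points has $\dwit\ge\lfloor(n+p-2)/(2p)\rfloor^p-1$.
\item If $p=n-1$, some system without critical points has
$$\dwit\ge d_0d_1\cdots d_p=\frac{d_0}{\sum_{i=0}^p(d_i-1)}\,\delta.$$
\end{enumerate}
\end{theorem}

Hence the worst-case witness degree is $\Theta(\delta)$ when $n$ is fixed and the degrees grow. For quadratic programs $\delta=2^p\binom np$, so the worst case is $\Theta(n^p)$ when $p$ is fixed, whereas $\dreg=2p+1$. By the third item, the bound $\delta$ for $\mu=0$ is attained when $n=d_1=2$, and it is asymptotically attained when $p=n-1$ and $d_0$ alone tends to infinity. We do not know whether the constant $3$ can be lowered to $1$.

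The Gr\"obner basis behaves much better than its representations. Let $\Hgen(k)$ be the value of $\dim\Q[X]_{\le k}/\Icrit(q,\F)_{\le k}$ for a generic system. It is a partial sum of the Hilbert series found in \cite{Spa}.

\begin{theorem}\label{thm:hilbert}
Let $(q,\F)$ be any system. Let $J$ be the intersection of the primary components of $\Icrit(q,\F)$ at its isolated zeros, and let $\mu=\dim_\Q\Q[X]/J$. For all $k\ge0$,
$$\Hgen(k)-(\delta-\mu)\ \le\ \dim_\Q\Q[X]_{\le k}/J_{\le k}\ \le\ \Hgen(k).$$
The reduced Gr\"obner basis of $J$ for any graded monomial ordering has degree at most $\dreg$.
\end{theorem}

By Theorem \ref{thm:lower}, the row span of the Macaulay matrix in degree $\dreg$ need not contain this basis. It nevertheless contains a multiplication table of $\Q[X]/J$, and this gives the complexity bounds of \cite{Spa} without genericity. As there, $A$ and $G$ denote the arithmetic and geometric means of the $n$ numbers $d_1,\ldots,d_p,D-1,\ldots,D-1$.

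\begin{corollary}\label{cor:compl}
A deterministic algorithm computes the lexicographical Gr\"obner basis of $\Icrit(q,\F)$, for every system with finitely many critical points, within $\binom{n+\dreg}{n}^{O(1)}$ arithmetic operations and zero tests in $\Q$. This is $\delta^{O(\log A/\log G)}$ if $D\ge3$, and $n^{O(p)}$ if $D=2$.
\end{corollary}

\subsection{Roadmap of the proof}

The upper bounds use only one property of $\Icrit(q,\F)$: it is obtained by substituting polynomials into a Cohen--Macaulay prime ideal $\fa$ of codimension $n$. We prove them in that generality.

First, we pull back the free resolution of $\fa$ to $\PP^n$. The resulting complex need not be exact, but its hypercohomology separates the isolated affine zeros from all other zeros (Proposition \ref{prop:split}). This gives Theorem \ref{thm:hilbert} and Corollary \ref{cor:compl}.

Next, we prove that the characteristic polynomial of any linear form $\ell$ on the quotient algebra, evaluated at $\ell$, has a representation of degree $\delta$ (Theorem \ref{thm:char}). For this we view the critical points as a complete intersection on $\C^n\times V(\fa)$, where the weighted B\'ezout number is exactly $\delta$. Combined with Proposition \ref{prop:split}, this yields the bound $\dreg+\kappa(\delta-\mu)$. The bound $3\delta$, which has no factor depending on $n$, comes from using all linear forms at once and reducing to two variables (Lemma \ref{lem:chow}).

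The lower bounds come from curves tending to infinity along which the constraints and the minors decay quickly.

\subsection{Related works}

Gr\"obner bases of generic critical point ideals are studied in \cite{FSS,Spa}, with later refinements in \cite{BBFS,GNS}. For arbitrary input, Hauenstein, Safey El Din, Schost and Vu \cite{HSSV} prove that $\mu\le\delta$. They also give randomized homotopy algorithms which parametrize the isolated zeros. Those can be faster than the algorithm of Corollary \ref{cor:compl}, whose features are that it is deterministic and returns the ideal rather than its zero set.

General bounds on representations include the effective Nullstellens\"atze of Koll\'ar \cite{Kol88} and Jelonek \cite{Jel} and the membership bounds of \cite{DFGS,Hic,AW}. See also \cite{LMSZ} for recent work on Cohen--Macaulay schemes. When applied to the constraints and the minors, bounds of B\'ezout type involve products of the degrees of these generators. For quadratic programs they are exponential in $n-p$, while ours is $3\cdot2^p\binom np$.

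The proof of Theorem \ref{thm:char} follows Jelonek's method. The auxiliary variable $z$, the use of Perron's inequality and the extraction of a leading coefficient are his. Once the problem is moved to $\C^n\times V(\fa)$, the case $\mu=0$ is essentially a weighted form of his theorem. We add the identification of the leading coefficient, with multiplicities, and the passage from these eliminants to the whole ideal. For square systems, the number of missing solutions already occurs in the \L ojasiewicz inequality of \cite{CKT}. The polynomials $\chi_\ell$ below are Chow equations of a zero-cycle, as in \cite{Kol99}. Our examples build on the classical chains of equations used in \cite{Kol88}.

For $n$ equations in $n$ variables, the analogue of the degree bound in Theorem \ref{thm:hilbert} is due to Chardin and Philippon \cite{CP}, and the quotient algebra can be extracted from B\'ezout matrices of low degree \cite{Mou}. Reading regularity from a complex which is not exact goes back to \cite{GLP}. The first step of our algorithm is the invariant subspace iteration of control theory \cite{Won}.

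\subsection{Organization of the paper}

Section \ref{sec:prelim} sets up the framework. Section \ref{sec:upper} contains the upper bounds and the algorithm, and Section \ref{sec:lower} the lower bounds. Theorem \ref{thm:char} is proved in Section \ref{sec:proof}.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Notations}

We refer to \cite{Eis} for standard commutative algebra. Let $R=\Q[U_1,\ldots,U_N]$ be graded by positive integer weights $\deg U_i=w_i$.

\begin{definition}
A \emph{template} is a homogeneous ideal $\fa\subset R$ of codimension $n\ge2$ such that $R/\fa$ is Cohen--Macaulay and $\fa\,\C[U]$ is prime. A \emph{specialization} is a tuple $\varphi\in\Q[X]^N$ with $\deg\varphi_i\le w_i$.
\end{definition}

Fix minimal homogeneous generators $a_j$ of $\fa$. To a specialization we attach
$$I=\langle a_j(\varphi)\rangle\subset\Q[X],\qquad T_k=\sum_j\Q[X]_{\le k-\deg a_j}\cdot a_j(\varphi)\subset I_{\le k}.$$
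Let $S=\Q[X_0,X]$, $\varphi_i^h=X_0^{w_i}\varphi_i(X/X_0)$ and $B=S/\langle a_j(\varphi^h)\rangle$. Setting $X_0=1$ identifies $B_k$ with $\Q[X]_{\le k}/T_k$. We write $\kappa$ for the Krull dimension of $B/X_0B$.

The scheme $\Gamma=\operatorname{Proj}B$ is a disjoint union $Z\sqcup\Gamma'$ of closed subschemes, where $Z$ consists of the isolated points with $X_0\neq0$. We write $Z=\operatorname{Spec}\cA$, $\cA=\Q[X]/J$ and $\mu=\dim_\Q\cA$. If $I$ has finitely many zeros, then $J=I$ and $\Gamma'$ is supported at infinity, with $\dim\Gamma'=\kappa-1$. Here $\dim\emptyset=-1$.

Finally, from the weighted Hilbert series of $R/\fa$ we form
$$h(t)=\mathsf{wHS}_{R/\fa}(t)\,\frac{\prod_{i=1}^N(1-t^{w_i})}{(1-t)^n}=\sum_kh_kt^k.$$
The next lemma shows that $h$ is a polynomial. We set $s=\deg h$, $\delta=h(1)$ and $\Hgen(k)=h_0+\dots+h_k$.

\subsection{Genericity}

The following facts are standard. The second is the argument of \cite[Sec.~2]{Spa}.

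\begin{lemma}\label{lem:gen}
\begin{enumerate}
\item The specializations with $\kappa=0$ form a nonempty Zariski open set.
\item If $\kappa=0$, then $X_0$ is a nonzerodivisor on $B$, and $B/X_0B$ has Hilbert series $h$. Hence $T_k=I_{\le k}$, $\dim B_k=\Hgen(k)$ and $\mu=\delta$. This holds over any extension field of $\Q$. Moreover $s<\delta$.
\item The minimal graded free resolution $F_\bullet$ of $R/\fa$ has length $n$, and $F_i$ is generated in degrees at most $s+i$. In particular $\deg a_j\le s+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\C^n\setminus\{0\}$, the linear map $\varphi\mapsto\varphi^h(0,x)$ is onto $\C^N$. The condition $\varphi^h(0,x)\in V(\fa)$ therefore has codimension $n$. It depends only on $[x]\in\PP^{n-1}$, which proves the first item.

The graded ring $S\otimes R/\fa$ is Cohen--Macaulay of dimension $N+1$. If $\kappa=0$, the $N+1$ forms $\varphi_i^h-U_i$ and $X_0$ are a system of parameters, hence a regular sequence. This gives the second item. The inequality $s<\delta$ holds because $h_0,\ldots,h_s$ are positive.

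The resolution has length $n$ by the Auslander--Buchsbaum formula. Its dual is again a minimal resolution, so the largest degree of a generator of $F_i$ increases strictly with $i$. For $i=n$ this degree is thus the degree of $(1-t)^nh(t)$, namely $s+n$.
\end{proof}

\subsection{The template of $\Icrit(q,\F)$}\label{sec:crit}

Suppose that $d_0\ge2$. Take a $(p+1)\times n$ matrix of variables $U_{i,j}$ of weights $d_i-1$, and variables $U'_1,\ldots,U'_p$ of weights $d_1,\ldots,d_p$. The maximal minors and the $U'_i$ generate a template \cite{BV}. We specialize the matrix to the Jacobian matrix of $(q,\F)$, and $U'_i$ to $f_i$. Then $I=\Icrit(q,\F)$.

If $d_0=1$, a linear change of coordinates makes $q-X_1$ constant. It preserves degrees and the span of the minors. We then use the same construction with the $p\times(n-1)$ Jacobian matrix of $\F$ with respect to $X_2,\ldots,X_n$.

In both cases, elements of $T_k$ have representations of degree $k$, and $B/X_0B=\Q[X]/\Icrit(q^\infty,\F^\infty)$. For a generic system, this ring has dimension $0$ and its Hilbert series has degree $\dreg-1$ \cite[Lemma~2.1, Cor.~3.2]{Spa}, and $\mu$ is the Nie--Ranestad number \cite[Thm.~2.2]{NR}. By Lemma \ref{lem:gen}, the notations $\kappa$, $\delta$ and $\Hgen$ agree with those of the introduction, and
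$$s=\dreg-1.$$

Other templates are $\langle U_1,\ldots,U_n\rangle$, which gives square systems, and positively graded Schubert determinantal ideals of codimension $n$. For the latter, $(1-t)^nh(t)$ is an evaluation of a double Grothendieck polynomial \cite{KM}.

\section{Macaulay matrices of arbitrary specializations}\label{sec:upper}

In this section, $\varphi$ is any specialization of any template.

\subsection{Splitting off the isolated zeros}

Let $\cC_\bullet$ be the complex of sheaves on $\PP^n$ associated with $F_\bullet\otimes_RS$, where $U_i$ acts as $\varphi_i^h$. We place $\cC_i$ in cohomological degree $-i$. The homology sheaves $\mathcal H_i$ come from the $B$-modules $\operatorname{Tor}_i^R(R/\fa,S)$. They are therefore $\cO_\Gamma$-modules, and $\mathcal H_0=\cO_\Gamma$.

\begin{proposition}\label{prop:split}
There are a graded $S$-module $\cN$ and exact sequences
$$0\longrightarrow B_k\xrightarrow{\ \iota\ }\cA\oplus\cN_k\xrightarrow{\ \rho\ }H^n(\PP^n,\cC_n(k))$$
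with the following properties.
\begin{enumerate}
\item The map $\iota$ is $S$-linear, where $X_0$ acts on $\cA$ as the identity. Its first component is reduction modulo $J$.
\item The map $\iota$ is bijective for $k\ge s$.
\item If a form $u$ vanishes on the scheme $\Gamma'$, then $u^{1+\dim\Gamma'}\cN=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\cC_{<n}$ be the subcomplex obtained by deleting $\cC_n$. Sums of line bundles on $\PP^n$ have cohomology only in degrees $0$ and $n$. The groups $H^n(\cC_i(k))$ with $i<n$ have positive total degree, so $\HH^0(\cC_{<n}(k))=B_k$. Since $H^{n-1}(\cC_n(k))=0$, the long exact sequence of $\cC_{<n}\subset\cC$ gives
$$0\to B_k\to\HH^0(\PP^n,\cC(k))\to H^n(\PP^n,\cC_n(k)).$$
By Lemma \ref{lem:gen}, $\cC_n$ is a sum of sheaves $\cO(-b)$ with $b\le s+n$. The last term thus vanishes for $k\ge s$.

Cover $\PP^n$ by $\Omega=\PP^n\setminus\Gamma'$ and $\Omega'=\PP^n\setminus Z$. The complex is exact on $\Omega\cap\Omega'$, so the Mayer--Vietoris sequence gives
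$$\HH^0(\PP^n,\cC(k))=\HH^0(\Omega,\cC(k))\oplus\HH^0(\Omega',\cC(k)).$$
On each open set we use the spectral sequence $H^j(\mathcal H_i(k))\Rightarrow\HH^{j-i}(\cC(k))$. On $\Omega$, the sheaves $\mathcal H_i$ live on the affine scheme $Z$. Hence the first summand is $H^0(\cO_Z(k))$, which we identify with $\cA$ by setting $X_0=1$.

Call the second summand $\cN_k$. It is filtered, compatibly with multiplication by forms, by subquotients of $H^i(\Gamma',\mathcal H_i(k))$ for $0\le i\le\dim\Gamma'$. Each of these is killed by $u$.
\end{proof}

\begin{corollary}\label{cor:table}
There is a linear section $\sigma:\cA\to\Q[X]_{\le s}$ of the reduction map such that
$$X_i\,\sigma(a)-\sigma(X_ia)\in T_{s+1}\qquad(a\in\cA,\ 1\le i\le n).$$
The reduced Gr\"obner basis of $J$ for any graded ordering has degree at most $s+1$.
\end{corollary}

\begin{proof}
Choose $\sigma(a)$, linearly in $a$, representing $\iota^{-1}(a,0)\in B_s$. The class of $X_i\sigma(a)-\sigma(X_ia)$ in $B_{s+1}$ is sent to $(0,0)$ by $\iota$, so it is zero.

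Every monomial of degree $s+1$ is congruent modulo $J$ to a polynomial of degree at most $s$. It is therefore a leading monomial of $J$, which gives the second claim.
\end{proof}

\subsection{Hilbert function}

\begin{proof}[Proof of Theorem \ref{thm:hilbert}]
The last assertion is in Corollary \ref{cor:table}. For the inequalities, choose a specialization $\varphi'$ with $\kappa=0$, and consider $\varphi_\tau=(1-\tau)\varphi+\tau\varphi'$ over $\Lambda=\Q[[\tau]]$. Over the fraction field $\mathbb L$ of $\Lambda$, it has $\kappa=0$ by Lemma \ref{lem:gen}.

Since $\Lambda$ is henselian, isolated points of the closed fiber of a projective $\Lambda$-scheme lift to an open and closed subscheme which is finite over $\Lambda$ \cite[18.5.11]{EGA}. So $Z$ lifts to such a subscheme $\operatorname{Spec}\cA_\Lambda$ of the scheme defined by $\varphi_\tau$. It lies in the chart $X_0\ne0$, and $\cA_\Lambda/\tau\cA_\Lambda=\cA$. At each point of $Z$, the elements $\varphi_{\tau,i}-U_i$ and $\tau$ form a system of parameters of the Cohen--Macaulay ring $\Lambda[X]\otimes R/\fa$. Hence $\tau$ is a nonzerodivisor on $\cA_\Lambda$, which is thus free of rank $\mu$.

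The map $\Lambda[X]_{\le k}\to\cA_\Lambda$ has rank at most $\Hgen(k)$ over $\mathbb L$, by Lemma \ref{lem:gen}. Its rank modulo $\tau$ is $\dim\Q[X]_{\le k}/J_{\le k}$. This proves the upper bound.

The construction of $\rho$ and of the Mayer--Vietoris decomposition also works over $\Lambda$. It gives a map of free modules
$$\rho_\Lambda:\cA_\Lambda\to H^n(\PP^n_\Lambda,\cC_n(k)).$$
By naturality, $\rho_\Lambda$ reduces modulo $\tau$ to $\rho|_{\cA}$, and its image lies in the image of the map $\rho$ over $\mathbb L$. Over $\mathbb L$ we have $\cN=0$, so the latter map has rank $\delta-\Hgen(k)$. Consequently
$$\dim\ker(\rho|_\cA)\ge\mu-\delta+\Hgen(k).$$
By exactness, the elements of this kernel are classes of polynomials of degree at most $k$. This proves the lower bound.
\end{proof}

\subsection{Witness degree}\label{sec:wit}

Assume now that $I$ has finitely many zeros $\zeta\in\C^n$, with multiplicities $\mu_\zeta$. Membership in $T_k$ is a linear condition, so we may extend scalars to $\C$. For a linear form $\ell$, set
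$$\chi_\ell=\prod_\zeta\bigl(\ell(X)-\ell(\zeta)\bigr)^{\mu_\zeta}.$$
If there is no zero, then $\chi_\ell=1$.

\begin{theorem}\label{thm:char}
If $I$ has finitely many zeros, then $\chi_\ell\in T_\delta$ for every linear form $\ell$.
\end{theorem}

The proof is deferred to Section \ref{sec:proof}. To use the theorem, we need to know what the $\chi_\ell$ generate in bounded degree. Let $\mathfrak m_\zeta$ be the maximal ideal of $\zeta$, and set
$$\fJ=\bigcap_\zeta\mathfrak m_\zeta^{\mu_\zeta},\qquad V_k=\sum_\ell\C[X]_{\le k-\mu}\cdot\chi_\ell\ \subset\ \fJ_{\le k}.$$

\begin{lemma}\label{lem:chow}
If $\mu\ge1$ and $k\ge3\mu$, then $V_k=\fJ_{\le k}$.
\end{lemma}

\begin{proof}
Fix a nonzero linear form $\ell_0$ separating the zeros. Let $\ell_1$ be a linear form independent of $\ell_0$, and let $\mathcal P=\C[\ell_0,\ell_1]$. We first show that $\mathcal P\cap\fJ_{\le k}\subset V_k$.

The $\chi_\ell$ with $\ell\in\C\ell_0+\C\ell_1$ generate the ideal $\mathcal P\cap\fJ$ of $\mathcal P$. This is checked locally in the plane. Away from the projections of the zeros, a general $\chi_\ell$ is a unit. At the projection of $\zeta$, it is a unit times $(\ell-\ell(\zeta))^{\mu_\zeta}$, and these powers generate the $\mu_\zeta$-th power of the maximal ideal.

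So any $b\in\mathcal P\cap\fJ_{\le k}$ can be written $\sum c_\ell\chi_\ell$ with $c_\ell\in\mathcal P$. The polynomials $\chi_{\ell_0}$ and $\chi_{\ell_1}$ are monic of degree $\mu$ in $\ell_0$ and in $\ell_1$ respectively. Dividing $c_\ell$ by them leaves a remainder $c'_\ell$ of degree at most $2\mu-2$. Then $b-\sum c'_\ell\chi_\ell$ has degree at most $k$ and lies in $\langle\chi_{\ell_0},\chi_{\ell_1}\rangle$. These two polynomials form a Gr\"obner basis for a graded ordering, so the difference lies in $V_k$. Hence $b\in V_k$.

Now choose $\epsilon_\zeta\in\C[\ell_0]$ of degree less than $\mu$, congruent to $1$ modulo $(\ell_0-\ell_0(\zeta))^{\mu_\zeta}$ and to $0$ modulo the corresponding power at every other zero. Let $j_\zeta f$ be the Taylor polynomial of $f$ at $\zeta$ of degree less than $\mu_\zeta$, and define the linear map
$$\Pi f=\sum_\zeta\epsilon_\zeta\cdot j_\zeta f.$$
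Then $\deg\Pi f\le2\mu-2$, $f-\Pi f\in\fJ$, and $\Pi$ maps $\mathcal P$ to itself. By the first part, $f-\Pi f\in V_k$ when $f=\ell_1^i$ with $i\le k$. As $\ell_1$ varies, these powers span $\C[X]_{\le k}$. So $f-\Pi f\in V_k$ for all $f$ of degree at most $k$. It remains to note that $\Pi f=0$ for $f\in\fJ$.
\end{proof}

\begin{theorem}\label{thm:member}
Assume that $I$ has finitely many zeros.
\begin{enumerate}
\item For all $k\ge0$, $I_{\le k}\subset T_{k+\kappa(\delta-\mu)}$.
\item For $k\ge\max\{3\mu,\mu+s\}$, $I_{\le k}\subset T_{k+\delta-\mu}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi^h_\ell$ be the homogenization of $\chi_\ell$ in degree $\mu$. Theorem \ref{thm:char} says that $X_0^{\delta-\mu}\chi_\ell^h=0$ in $B$. Since $\chi^h_\ell\equiv\ell^\mu$ modulo $X_0$, at each point at infinity some $\chi_\ell^h$ does not vanish. So $X_0^{\delta-\mu}$ vanishes on the scheme $\Gamma'$, and $X_0^{\kappa(\delta-\mu)}\cN=0$ by Proposition \ref{prop:split}. The class in $B_k$ of any $f\in I_{\le k}$ is sent by $\iota$ into $0\oplus\cN_k$. It is therefore killed by $X_0^{\kappa(\delta-\mu)}$, which is the first claim.

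If $\mu=0$, the second claim follows from $1\in T_\delta$. Otherwise, write $f\in I_{\le k}$ as $\sum\beta_ja_j(\varphi)$. The leading forms $\ell^\mu$ of the $\chi_\ell\in\fJ$ span all forms of degree $\mu$. So $\beta_j$ is congruent modulo $\fJ$ to some $\beta'_j$ of degree less than $\mu$. Since $\deg a_j\le s+1$, the polynomial $f'=\sum\beta'_ja_j(\varphi)$ lies in $T_{\mu+s}\subset T_k$. By Lemma \ref{lem:chow} and Theorem \ref{thm:char},
$$f-f'\in\fJ_{\le k}=V_k\subset T_{k-\mu+\delta}.$$
Finally $T_k\subset T_{k-\mu+\delta}$, because Theorem \ref{thm:char} implies $\mu\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Corollary \ref{cor:table}, the reduced grevlex basis lies in $I_{\le s+1}$. The first part of Theorem \ref{thm:member} gives $\dwit\le\dreg+\kappa(\delta-\mu)$. If $\mu=0$, the basis is $\{1\}\subset T_\delta$. If $\mu\ge1$, we apply the second part with $k=\max\{3\mu,\mu+s\}\ge s+1$, and obtain
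$$\dwit\le\delta+\max\{2\mu,s\}\le3\delta.\qedhere$$
\end{proof}

{\bf Example.} Let $f_1=X_1X_2-1$ and $q=X_1^d+X_2^{d-2b}$, with $0<2b<d$. The only minor is $m_1=dX_1^d-(d-2b)X_2^{d-2b}$. Here $\delta=2d$, $\mu=2d-2b$ and $\kappa=1$. The polynomial $g=dX_1^{d-b}-(d-2b)X_2^{d-b}$ is congruent to $X_2^bm_1$ modulo $f_1$. In any representation of $g$, the cofactor of $m_1$ equals $X_2^b$ on the hyperbola, so it has degree at least $b$. The representation thus has degree at least $d+b=\deg g+\kappa(\delta-\mu)$, and the first bound of Theorem \ref{thm:member} is attained.

\subsection{Complexity analysis}

The following procedure uses only the row span $T_{s+1}$ of the Macaulay matrix in degree $s+1$, together with the generators of $I$.

\begin{enumerate}
\item Start with $W=\Q[X]_{\le s}$. Replace $W$ by $\{w\in W\mid X_iw\in W+T_{s+1}\text{ for all }i\}$ until it stabilizes.
\item Choose linear maps $M_i:W\to W$ with $X_iw-M_iw\in T_{s+1}$ for all $w\in W$.
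\item Let $W_0$ be the smallest subspace which is stable under all $M_i$ and contains the images of all $M_iM_j-M_jM_i$. The $M_i$ make $W/W_0$ a $\Q[X]$-module. Let $E$ be its quotient by the images of the generators $a_j(\varphi)$.
\item Return the lexicographical Gr\"obner basis of $\operatorname{Ann}E$. It is computed as in the FGLM algorithm \cite{FGLM}, by searching for linear relations among the images of monomials in $\operatorname{End}_\Q(E)$.
\end{enumerate}

\begin{proposition}\label{prop:algo}
For every specialization, $I\subset\operatorname{Ann}E\subset J$. In particular, $\operatorname{Ann}E=I$ if $I$ has finitely many zeros.
\end{proposition}

\begin{proof}
The first inclusion holds by construction. By Corollary \ref{cor:table} and induction, $W$ contains $\sigma(\cA)$ throughout Step 1. The reduction map $\theta:W\to\cA$ is therefore onto. Since $T_{s+1}\subset J$, we have $\theta M_i=X_i\theta$. So $\theta$ kills $W_0$ and induces a surjection of $\Q[X]$-modules $E\to\cA$. This gives the second inclusion.
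\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:compl}]
Let $\Delta=\binom{n+\dreg}{n}$. Since $\dreg\ge2p\ge p+1$, both $n$ and the number of minors are at most $\Delta$. The minors can be expanded in $\Delta^{O(1)}$ operations by a division-free determinant algorithm, truncating above degree $\dreg$.

Steps 1--3 are linear algebra in dimension at most $\Delta$, and each iteration stops after at most $\Delta+1$ rounds. Step 4 works in dimension at most $\Delta^2$ and examines at most $n\Delta^2+1$ monomials. The total cost is $\Delta^{O(1)}$, and the output is correct by Proposition \ref{prop:algo}.

If $D=2$, then $\dreg\le2p+1$ and $\Delta=n^{O(p)}$. If $D\ge3$, then $A\ge G\ge2$. As in \cite{Spa}, we have $n+\dreg\le2An$ and $\delta\ge G^n$. Hence $\Delta\le(2eA)^n\le A^{4n}\le\delta^{4\log A/\log G}$.
\end{proof}

\section{Systems with large witness degree}\label{sec:lower}

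This section proves Theorem \ref{thm:lower}. The first two families rely on the following test.

\begin{lemma}\label{lem:curve}
Let $(q,\F)$ have finitely many critical points. Let $\gamma(t)=(t,\gamma_2(t),\ldots,\gamma_n(t))$, where the $\gamma_i$ are bounded as $t\to+\infty$. If all constraints and all maximal minors are $O(t^{-\nu})$ along $\gamma$, then $\dwit\ge\nu$.
\end{lemma}

\begin{proof}
The leading forms of a grevlex basis generate the ideal of leading forms of $\Icrit(q,\F)$, which contains a power of $X_1$. So the leading form of some basis element $g$ does not vanish at $(1,0,\ldots,0)$. Then $|g(\gamma(t))|$ is bounded below by a positive constant for large $t$. A representation of $g$ of degree $d$ gives $g(\gamma(t))=O(t^{d-\nu})$, so $d\ge\nu$.
\end{proof}

{\bf Large degrees.} Let $D\ge4$ and $k=\lfloor D/2\rfloor$. If $d_0=D$, set $c=p$. Otherwise, reorder the constraints so that $d_p=D$, and set $c=p-1$. Let $k_i=d_i$ for $1\le i\le c$, and $k_i=k$ for $c<i\le n$. The polynomials
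$$e_1=X_1^{k_1-1}X_2-1,\qquad e_i=X_i^{k_i}-X_{i+1}\quad(1<i<n),\qquad e_n=X_n^{k_n}$$
have no common zero, and their Jacobian matrix is upper triangular. Set $f_i=e_i$ for $i\le c$. These have independent gradients on their zero set $V_0$. Let $v=\sum_{i>c}\alpha_ie_i^2$, with general rational $\alpha_i\neq0$.

If $c=p$, take $q=v$. At a critical point there would be a relation
$$\sum_{i\le p}\lambda_i\nabla e_i+\sum_{i>p}2\alpha_ie_i\nabla e_i=0.$$
Let $j>p$ be the first index with $e_j\ne0$ at this point. Then $X_1,\ldots,X_j$ are nonzero, and so are the first $j$ diagonal entries of the Jacobian matrix of the $e_i$. The first $j$ coefficients of the relation must therefore vanish, which contradicts $e_j\ne0$. There is thus no critical point.

If $c=p-1$, take $f_p=v$. The $e_i^2$ with $i>c$ have no common zero on $V_0$. By Bertini's theorem, the gradients of $f_1,\ldots,f_p$ are independent on the feasible set. Its conormal bundle has dimension $n$, so a general rational linear form $q$ has finitely many critical points.

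In both cases, let $\gamma$ be the curve $X_1=t$, $e_1=\dots=e_{n-1}=0$. Along it, $e_n=t^{-\nu_0}$ with $\nu_0=(k_1-1)k_2\cdots k_n$. So $v$ and $\nabla v=2\alpha_ne_n\nabla e_n$ are $O(t^{-\nu_0})$. The other rows of the Jacobian matrix of $(q,\F)$ are bounded, except possibly for $\nabla e_1=O(t^{k_1-1})$. Lemma \ref{lem:curve} gives
$$\dwit\ge(k_1-1)(k_2\cdots k_n-1)\ge\frac{k_1\cdots k_n}4\ge\frac{d_1\cdots d_p}{12}\left(\frac{D-1}2\right)^{n-p},$$
where we used $k\ge D/3$ and $k\ge(D-1)/2$. The first item of Theorem \ref{thm:lower} follows from $\delta\le\binom np d_1\cdots d_p(D-1)^{n-p}$ and $\binom np2^{n-p}\le3^n$.

\medskip

{\bf Quadratic programming.} Let $k=\lfloor(n-p-2)/(2p)\rfloor\ge1$. Take variables $X_1$ and $x_{j,i}$ for $1\le j\le p$ and $1\le i\le k$. With the conventions $x_{j,0}=1$ and $\lambda_{p+1}=0$, consider the $pk+p+1$ expressions
$$\lambda_0-\lambda_1X_1,\qquad\lambda_0x_{j,i}-\lambda_jx_{j,i-1},\qquad\lambda_{j+1}-\lambda_jx_{j,k}.$$
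Call them $L_a$, and introduce one more variable $y_a$ for each. This uses $2pk+p+2\le n$ variables. Define polynomials of degree at most $2$ by the identity
$$\lambda_0q+\lambda_1f_1+\dots+\lambda_pf_p=\sum_ay_aL_a.$$

If $\lambda$ is in the left kernel of the Jacobian matrix at some point, then all $L_a$ vanish there. If $\lambda_0=0$, the expressions with $i=1$ force $\lambda=0$. If $\lambda_0=1$, then $\lambda_1\ne0$, $x_{j,i}=\lambda_j^i$ and $\lambda_{j+1}=\lambda_j^{k+1}$, which contradicts $\lambda_{p+1}=0$. So there is no critical point.

Now set $\lambda_0=1$ and $\lambda_j=t^{-(k+1)^{j-1}}$ for $1\le j\le p$. Let $\gamma$ be given by $X_1=t$ and $x_{j,i}=\lambda_j^i$, all other variables being zero. The constraints vanish along $\gamma$. The entries of the Jacobian matrix are bounded, except for one which equals $-t$. The row $\nabla q+\sum\lambda_j\nabla f_j$ has a single nonzero entry, equal to $-t^{-(k+1)^p}$. Hence all maximal minors are $O(t^{1-(k+1)^p})$. Lemma \ref{lem:curve} gives $\dwit\ge(k+1)^p-1$, which is the second item.

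\medskip

{\bf Curves.} Let $p=n-1$ and $\pi_i=d_1\cdots d_i$. Take
$$f_1=X_1^{d_1-1}X_2-1,\qquad f_i=X_1^{d_i-1}X_{i+1}-X_i^{d_i}\quad(2\le i\le p),\qquad q=X_n^{d_0}.$$
The feasible set is parametrized by $X_1=t\ne0$ and $X_{i+1}=t^{1-\pi_i}$. Let $a=\sum_{i=1}^p(d_i-1)$. On this curve, the only minor is
$$m_1=\pm t^a\,\frac{dq}{dt}=\pm d_0(\pi_p-1)\,t^{a-1-d_0(\pi_p-1)}.$$
So there is no critical point. In any representation of $1$, the cofactor of $m_1$ equals $1/m_1$ on the curve, and hence has degree at least $d_0(\pi_p-1)+1-a$. The polynomial $m_1$ is homogeneous of degree $d_0-1+a$. Therefore $\dwit\ge d_0\pi_p$, which is the third item.\qed

\section{Proof of Theorem \ref{thm:char}}\label{sec:proof}

We keep the assumptions of Section \ref{sec:wit}. Let $\cO=\C[X,U]/\fa\,\C[X,U]$, graded by $\deg X_i=1$ and $\deg U_i=w_i$. It is the coordinate ring of the irreducible Cohen--Macaulay variety $\mathcal X=\C^n\times V(\fa)$, of dimension $N$. Set $g_i=\varphi_i(X)-U_i$. Then $X$ and $g$ generate $\cO$, and $\cO/\langle g\rangle=\C[X]/I$. Let $z$ be a new variable, and let
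$$\mathcal R=\C[X_1,\ldots,X_n,zg_1,\ldots,zg_N]\subset\cO[z].$$

\begin{lemma}\label{lem:noether}
For a general linear form $\ell(X)$, there are linear forms $\psi_1(X),\ldots,\psi_N(X)$ such that, with $\Psi_i=zg_i+\psi_i$, the following hold.
\begin{enumerate}
\item The ring $\mathcal R$ is finite over $\C[\ell,\Psi]$.
\item The kernel of the map $\C[z,y_0,\ldots,y_N]\to\cO[z]$, $y_0\mapsto\ell$, $y_i\mapsto\Psi_i$, is generated by an irreducible polynomial
$$P=P_m(y_0)z^m+\sum_{j<m}P_j(y_0,\ldots,y_N)z^j,\qquad P_m\ne0.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell\ne0$. Since $I$ has finitely many zeros, it contains a nonzero polynomial $u(\ell)$. In $\cO$ we have $a_j(\varphi-g)=a_j(U)=0$. Expanding this identity writes $a_j(\varphi)$ as a polynomial in $g$ without constant term, with coefficients in $\C[X]$. Hence, for some $k$,
$$u(\ell)=\sum_{1\le|\alpha|\le k}c_\alpha(X)g^\alpha.$$
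Multiplying by $z^k$ shows that $z$ is integral over $\mathcal R[1/u(\ell)]$. In particular, the fraction field of $\cO[z]$ is algebraic over that of $\mathcal R$, and $\dim\mathcal R=N+1$.

By Noether normalization, $\mathcal R$ is finite over the polynomial ring generated by $N+1$ general linear combinations of its $n+N$ generators. After row reduction, these take the form $\Psi_1,\ldots,\Psi_N,\ell$, with $\ell$ general. This is the first item.

Now $z$ is integral over the factorial ring $\C[\ell,\Psi][1/u(\ell)]$, so its minimal polynomial has coefficients in that ring. Clearing denominators gives the second item.
\end{proof}

Fix such $\ell$ and $\psi$, and let $r$ be the degree of the fraction field of $\cO[z]$ over $\C(z,\ell,\Psi)$. Give $z$, $y_0$ and $y_i$ the weights $0$, $1$ and $w_i$. The next lemma is a weighted form of Perron's inequality.

\begin{lemma}\label{lem:perron}
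The weighted degree of $P^r$ is at most $\delta$.
\end{lemma}

\begin{proof}
Let $\pi$ be the weighted degree of $P$, and let $K=\C(z)$. We have $\pi\ge1$, because $z$ is transcendental over $\C$. Let $b_k$ be the dimension over $K$ of the image of $K[y_0,\ldots,y_N]_{\le k}$ in $\cO\otimes K$. The kernel of this map is $P\cdot K[y_0,\ldots,y_N]_{\le k-\pi}$. Therefore
$$\sum_kb_kt^k=\frac{1+t+\dots+t^{\pi-1}}{(1-t)\prod_i(1-t^{w_i})},\qquad\sum_k\dim\cO_{\le k}\,t^k=\frac{h(t)}{(1-t)\prod_i(1-t^{w_i})},$$
where the second equality is the definition of $h$. With $C=1/(N!\,w_1\cdots w_N)$, we get $b_k\sim C\pi k^N$ and $\dim\cO_{\le k}\sim C\delta k^N$.

Choose $r$ elements of $\cO\otimes K$ which are linearly independent over $K(\ell,\Psi)$, and let $k_0$ bound their degrees. Since $\deg\ell=1$ and $\deg\Psi_i\le w_i$, multiplying the image above by these elements gives $rb_k\le\dim\cO_{\le k+k_0}$. Letting $k\to\infty$ yields $r\pi\le\delta$.
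\end{proof}

\begin{lemma}\label{lem:lead}
The polynomial $P_m(\ell)^r$ is a nonzero scalar multiple of $\chi_\ell$.
\end{lemma}

\begin{proof}
For $(z,\eta)\in\C\times\C^N$, let $\Sigma_{z,\eta}\subset\mathcal X$ be the scheme defined by $zg+\psi=\eta$. The map $(z,\ell,\Psi)$ from $\mathcal X\times\C$ to the hypersurface $P=0$ is dominant of degree $r$. We are in characteristic zero, so the following hold for $(z,\eta)$ outside a proper closed subset of $\C^{N+1}$:
\begin{itemize}
\item $\Sigma_{z,\eta}$ is finite and reduced, possibly empty;
\item $P(z,\cdot,\eta)$ is nonzero and has simple roots;
\item each root is the value of $\ell$ at exactly $r$ points of $\Sigma_{z,\eta}$.
\end{itemize}
The roots of $P(z,\cdot,\eta)^r$, with multiplicities, are then the values $\ell(\xi)$ for $\xi\in\Sigma_{z,\eta}$.

Fix $\eta$ such that this holds for all but finitely many $z$, and let $z\to\infty$. The polynomial $z^{-m}P(z,\cdot,\eta)$ tends to $P_m$. By Hurwitz's theorem, the roots of $P_m^r$, with multiplicities, are the finite limits of the values $\ell(\xi)$.

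Suppose that $\ell(\xi)$ stays bounded along a sequence of such points. Since $\Psi=\eta$ and $\mathcal R$ is finite over $\C[\ell,\Psi]$, both $X(\xi)$ and $zg(\xi)$ stay bounded. So $g(\xi)\to0$, the sequence is bounded, and it accumulates only at the points $(\zeta,\varphi(\zeta))$.

Conversely, $\Sigma_{z,\eta}$ is defined by $g+z^{-1}(\psi-\eta)=0$. As $\mathcal X$ is Cohen--Macaulay of dimension $N$, the $g_i$ form a regular sequence at $(\zeta,\varphi(\zeta))$. This deformation of the scheme $g=0$ is therefore flat there, and exactly $\mu_\zeta$ points of $\Sigma_{z,\eta}$ tend to $(\zeta,\varphi(\zeta))$. Hence $P_m^r$ is proportional to $\prod_\zeta(y_0-\ell(\zeta))^{\mu_\zeta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Let $\ell$ be general, and let $\Theta\in\C[X,U]$ be the coefficient of $z^{mr}$ in
$$P\bigl(z,\ \ell(X),\ z(\varphi(X)-U)+\psi(X)\bigr)^r.$$
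This expression vanishes in $\cO[z]$, so $\Theta\in\fa\,\C[X,U]$. By Lemma \ref{lem:perron}, $\Theta$ has weighted degree at most $\delta$. Since the $a_j$ are homogeneous, we can write $\Theta=\sum_jc_j(X,U)a_j(U)$ with $\deg c_j\le\delta-\deg a_j$. Substituting $U=\varphi(X)$ does not increase degrees, so $\Theta(X,\varphi)\in T_\delta$.

On the other hand, $\Theta(X,\varphi)$ is the coefficient of $z^{mr}$ in $P(z,\ell,\psi)^r$, namely $P_m(\ell)^r$. By Lemma \ref{lem:lead}, $\chi_\ell\in T_\delta$ for general $\ell$. The map $\ell\mapsto\chi_\ell$ is polynomial and $T_\delta$ is a linear subspace, so the same holds for every $\ell$.
\end{proof}

\end{document}
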